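\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\stateZ}{\mathsf{Z}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}

\title{\LARGE\bf Constant-Stepsize Stochastic Approximation:\\ A One-Step Proof of the Gaussian Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The steady state of stochastic approximation (SA) with a small constant stepsize $\alpha$ is nearly Gaussian on the scale $\sqrt\alpha$. For a contractive drift with both i.i.d.\ and Markovian noise, Wang, Wang, Narang, Wang, Wang and Maguluri bounded the Wasserstein error of this approximation by $\mathcal O(\sqrt\alpha\log(1/\alpha))$, using Stein's method.

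We give a short proof that examines a single iteration of the algorithm. We construct a Gaussian law, with mean and covariance depending on the state of the Markov chain, that one iteration moves by only $\mathcal O(\alpha^{3/2})$. One iteration also contracts distances by a factor $1-c\alpha$, so the steady state lies within $\mathcal O(\sqrt\alpha)$ of this law. The proof uses no Stein equation, no moment estimate for the iterates, no martingale or block decomposition, and no central limit theorem. It gives the theorem with an explicit constant, without the logarithm, and without the assumption that the contraction norm is smooth.
\end{abstract}

\section{Introduction}\label{sec:intro}

Stochastic approximation (SA) searches for a root $x^\star$ of a map $F:\R^d\to\R^d$ that can only be evaluated with noise. With a constant stepsize $\alpha>0$, the iterates are
\begin{equation}\label{eq:SA}
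X^{(\alpha)}_{k+1}=X^{(\alpha)}_k+\alpha\bigl(F(X^{(\alpha)}_k)+w_k+\xi(Z_k)\bigr),
\end{equation}
where $(w_k)$ is i.i.d.\ and $(Z_k)$ is a Markov chain. The iterates approach a steady state $X^{(\alpha)}$ whose law is rarely available in closed form. Asymptotic theory shows that $Y^{(\alpha)}:=(X^{(\alpha)}-x^\star)/\sqrt\alpha$ has a Gaussian limit $Y$ as $\alpha\downarrow0$ \cite{KH81,CMM22}.

The main theorem of \cite{WWN26}, the \emph{pre-limit Gaussian approximation} of its Section~3.3, makes this limit quantitative:
\begin{equation}\label{eq:source}
\W_1(Y^{(\alpha)},Y)=\mathcal O\bigl(\sqrt\alpha\log(1/\alpha)\bigr).
\end{equation}
Its proof expands a generator around the unknown steady state. It therefore needs moment bounds for that state and regularity estimates for a Stein equation. The logarithm has since been removed in related settings by Zhang and Xie \cite{ZX26} and by Seo \cite{Seo26}. Seo's argument, for stochastic gradient descent (SGD) with bounded noise, is the simplest earlier proof we know. It starts the recursion from the Gaussian limit and follows it over a block of order $1/\alpha$ iterations. This paper shows that, with a better starting law, one iteration is enough.

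\subsection{Main Contributions}
Our contribution is the proof. As just noted, the rate $\sqrt\alpha$ is not new.
\begin{enumerate}
\item We construct an explicit law for the pair (normalized iterate, Markov state) that is invariant under one iteration up to an error $\mathcal O(\alpha^{3/2})$. To check this, we match a conditional mean and a conditional covariance and apply Taylor's formula.
\item Banach's fixed point theorem then gives the existence of the steady state and the bound $\W_1(Y^{(\alpha)},Y)\le U\sqrt\alpha$, with explicit $U$, under weaker hypotheses than those of \eqref{eq:source}. The same inequality gives a finite-time bound.
\end{enumerate}
The complete proof is in Section~\ref{sec:proof}.

\subsection{Notations}\label{sec:notation}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|X\|_{L^p}:=(\E\|X\|^p)^{1/p}$, $\Law(X)$ for the law of $X$, and $\preceq$ for the positive semidefinite order. The distance $\W_1(X,X')$ is the infimum of $\E\|X-X'\|$ over all couplings of the two laws. For another norm $\|\cdot\|_\Lambda$ on $\R^d$, the corresponding distance is $\W_\Lambda$.

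We use three textbook facts about laws with finite first moment, valid for any norm on $\R^d$ \cite[Chapters 4--6]{Vil09}. The infimum is attained. The distance is a complete metric. It equals $\sup_h|\E h(X)-\E h(X')|$, where $h$ ranges over the $1$-Lipschitz functions.

\section{Modeling}\label{sec:model}

We use the noise model of \cite{WWN26}, except that $\Sigma$ below may be singular.

\begin{assumption}[I.I.D.\ Noise]\label{ass:iid}
The vectors $w_k$ are i.i.d.\ with mean zero, covariance $\Sigma$, and $\E\|w_0\|^3<\infty$.
\end{assumption}

\begin{assumption}[Markovian Noise]\label{ass:markov}
The chain $(Z_k)$ is independent of $(w_k)$. It has a finite state space $\stateZ$ and transition matrix $P$, is uniformly ergodic, and starts from its unique stationary law $\pi$. The function $\xi:\stateZ\to\R^d$ satisfies $\E\xi(Z_0)=0$.
\end{assumption}

States with $\pi(z)=0$ are never visited, and we delete them. Uniform ergodicity says that $P^j(z,\cdot)\to\pi$ geometrically fast, so
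\[
\tau:=\sum_{j\ge0}\delta_j<\infty,\qquad\text{where}\quad \delta_j:=\max_{z,z'}\Bigl|\frac{P^j(z',z)}{\pi(z)}-1\Bigr|.
\]

\begin{definition}[Long-Run Covariance]\label{def:cov}
Set $\Gamma:=\Sigma+\Sigma_M$, where
\[
\Sigma_M:=\E[\xi(Z_0)\xi(Z_0)^\top]+\sum_{j\ge1}\E\bigl[\xi(Z_0)\xi(Z_j)^\top+\xi(Z_j)\xi(Z_0)^\top\bigr].
\]
\end{definition}

The matrix $\Sigma_M$ is positive semidefinite; see \eqref{eq:piPhi}. Since the iterate is built from past noise, we will look at the chain backward in time.

\begin{definition}[Time Reversal]
Set $\bar P(z,z'):=\pi(z')P(z',z)/\pi(z)$.
\end{definition}

By Bayes' rule, for every $j\ge0$ and every function $f$ on $\stateZ$,
\begin{equation}\label{eq:reverse}
\bar P^jf(z)=\E[f(Z_0)\mid Z_j=z],\qquad |\bar P^j(z,z')-\pi(z')|\le\delta_j\,\pi(z').
\end{equation}

\section{Main Results}\label{sec:main}

We need two conditions on the drift. The first gives stability.

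\begin{assumption}[Contraction]\label{ass:contraction}
There are a norm $\|\cdot\|_\Lambda$ on $\R^d$, a stepsize $\alpha_0\in(0,1]$ and $\rho\in(0,1)$ such that $x\mapsto x+\alpha_0F(x)$ is $\rho$-Lipschitz for $\|\cdot\|_\Lambda$.
\end{assumption}

Fix $c_\Lambda,C_\Lambda>0$ with $c_\Lambda\|\cdot\|\le\|\cdot\|_\Lambda\le C_\Lambda\|\cdot\|$, and set $\kappa:=C_\Lambda/c_\Lambda$ and $c:=(1-\rho)/\alpha_0$. For $0<\alpha\le\alpha_0$, the map $x+\alpha F(x)$ is a convex combination of $x$ and $x+\alpha_0F(x)$, with weight $\alpha/\alpha_0$ on the latter. Hence
\begin{equation}\label{eq:lip}
x\mapsto x+\alpha F(x)\quad\text{is $(1-c\alpha)$-Lipschitz for }\|\cdot\|_\Lambda .
\end{equation}
The second condition describes the drift around its root.

\begin{assumption}[Drift Regularity]\label{ass:drift}
There are a point $x^\star$, a Hurwitz matrix $J$ and $L<\infty$ such that $\|F(x^\star+u)-Ju\|\le L\|u\|^2$ for all $u\in\R^d$.
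\end{assumption}

If $\Gamma\succ0$, then, because $J$ is Hurwitz, the Lyapunov equation
\begin{equation}\label{eq:lyap}
J\Sigma_Y+\Sigma_YJ^\top=-\Gamma
\end{equation}
has a unique solution $\Sigma_Y$, and $\Sigma_Y\succ0$. Our bound involves the constants
\begin{equation}\label{eq:constants}
\begin{gathered}
\lambda:=\lambda_{\min}(\Sigma_Y),\qquad s:=(\Tr\Sigma_Y)^{1/2},\qquad N:=\|w_0\|_{L^3}+\tau\,\E\|\xi(Z_0)\|,\\
b:=3N+\tfrac12\|J\|^{1/2}s,\qquad K:=L(s+b)^2+\|J\|b+72N^3/\lambda,\qquad U:=b+\kappa K/c .
\end{gathered}
\end{equation}

\begin{theorem}[Pre-limit Gaussian Approximation]\label{thm:main}
Suppose that Assumptions~\ref{ass:iid}--\ref{ass:drift} hold and $\Gamma\succ0$. Let $Y\sim\cN(0,\Sigma_Y)$ and $0<\alpha\le\min\{\alpha_0,1/\|J\|\}$. Then the Markov chain $(X^{(\alpha)}_k,Z_k)$ has a unique stationary law. If $(X^{(\alpha)},Z)$ has this law, then
\begin{equation}\label{eq:main}
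\W_1\Bigl(\frac{X^{(\alpha)}-x^\star}{\sqrt\alpha},\,Y\Bigr)\le U\sqrt\alpha .
\end{equation}
Moreover, for every starting point $X_0^{(\alpha)}=x_0$ and every $k\ge0$,
\begin{equation}\label{eq:finite}
\W_1\Bigl(\frac{X_k^{(\alpha)}-x^\star}{\sqrt\alpha},\,Y\Bigr)\le U\sqrt\alpha+\kappa(1-c\alpha)^k\Bigl(\frac{\|x_0-x^\star\|}{\sqrt\alpha}+s+b\Bigr).
\end{equation}
\end{theorem}

We first check that the hypotheses of \cite{WWN26} imply ours. That paper assumes $\Sigma\succ0$, which gives $\Gamma\succ0$. It assumes contraction for all small stepsizes, and any one of them can serve as our $\alpha_0$. It assumes that $F$ is $C^2$, that its Jacobian $J$ at the root is Hurwitz, and that its second partial derivatives are bounded by $M$. Taylor's formula then gives Assumption~\ref{ass:drift} with $L=\frac12Md^{3/2}$. We do not need its remaining hypothesis, the smoothness of $\|\cdot\|_\Lambda^2$.

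We next compare the conclusions. For any $U'>0$, the bound \eqref{eq:main} is at most $U'\sqrt\alpha\log(1/\alpha)$ once $\alpha\le e^{-U/U'}$. So the theorem of \cite{WWN26}, which is stated for sufficiently small $\alpha$, follows with its own constant. The dependence on the dimension remains polynomial. If $N$ and $s$ are $\mathcal O(\sqrt d)$ and $\kappa,c,\lambda,\|J\|,M$ are of order one, then $U=\mathcal O(d^{5/2})$, whereas \cite{WWN26} reports $\mathcal O(d^3)$. The order $\sqrt\alpha$ is optimal, by the examples in \cite[Section~3.3]{WWN26} and \cite{Seo26}.

\section{Application on SA Models}

The three models treated in \cite[Section~4]{WWN26} satisfy our drift conditions.

\begin{corollary}
Under Assumptions~\ref{ass:iid} and~\ref{ass:markov} with $\Gamma\succ0$, Theorem~\ref{thm:main} applies to:
\begin{enumerate}
\item[(i)] SGD, $F=-\nabla f$, where $\nabla^2f$ is Lipschitz and $\beta_1I\preceq\nabla^2f\preceq\beta_2I$ with $0<\beta_1<\beta_2$;
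\item[(ii)] linear SA, $F(x)=J(x-x^\star)$, where $J$ is Hurwitz;
\item[(iii)] contractive SA, $F(x)=\mathcal T(x)-x$, where $\mathcal T$ is $C^2$ with bounded second derivatives and is a strict contraction in some norm, such as the supremum norm.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), use the Euclidean norm, $\alpha_0=\min\{1,1/\beta_2\}$ and $J=-\nabla^2f(x^\star)$. In (ii), use $\|u\|_\Lambda^2=u^\top Qu$, where $J^\top Q+QJ=-I$. Then $\|u+\alpha Ju\|_\Lambda^2=\|u\|_\Lambda^2-\alpha\|u\|^2+\alpha^2\|Ju\|_\Lambda^2$, so any small $\alpha_0$ works. In (iii), use the given norm and $\alpha_0=1$. The matrix $J=D\mathcal T(x^\star)-I$ is Hurwitz because $D\mathcal T(x^\star)$ has spectral radius below one. In each case Taylor's formula gives the remainder bound of Assumption~\ref{ass:drift}.
\end{proof}

\section{Proof Sketch}\label{sec:sketch}

If a map contracts distances by $1-c\alpha$ and moves a point $\nu$ by $\epsilon$, then its fixed point is within $\epsilon/(c\alpha)$ of $\nu$. We apply this to the map that advances a law by one iteration, and we look for $\nu$ with $\epsilon=\mathcal O(\alpha^{3/2})$.

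\subsection{I.I.D.\ Noise}
Suppose $\xi=0$. Let $G\sim\cN(0,\Sigma_Y)$ and $g\sim\cN(0,\Gamma)$ be independent of each other and of $w_0$, and put $G_\pm:=(I\pm\frac\alpha2J)G$. Start the normalized recursion at $G_-$. Then
\[
\text{next iterate}\;\overset{(a)}{\approx}\;G_++\sqrt\alpha\,w_0\;\overset{(b)}{\approx}\;G_++\sqrt\alpha\,g\;\overset{d}{=}\;G_- .
\]
Step $(a)$ linearizes the drift. It costs $\mathcal O(\alpha^{3/2})$ and involves only moments of $G$. Step $(b)$ exchanges two vectors of size $\sqrt\alpha$ with the same mean and covariance. It also costs $\mathcal O(\alpha^{3/2})$, because $G_+$ has variance of order one and smooths every Lipschitz test function. This is why no logarithm appears. The final equality in law is the Lyapunov equation \eqref{eq:lyap}.

\subsection{Markovian Noise}
We compare laws conditionally on the current state of the chain. Two copies of the recursion can then share the whole noise sequence, and contraction is immediate. However, step $(b)$ now requires moments that match conditionally on $Z_1$, and $\xi(Z_0)$ need not even be centered given $Z_1$.

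To repair this, we start from $G_-+\sqrt\alpha\,\zeta_0$. The corrector $\zeta_0$ is Gaussian given $Z_0$, and it represents what the current state reveals about the past noise. We choose its conditional law so that, given $Z_1$,
\[
\zeta_0+\xi(Z_0)+w_0\quad\text{and}\quad\zeta_1+g\quad\text{have the same mean and covariance,}
\]
where $\zeta_1$ is the corrector attached to $Z_1$. These are linear equations on the finite set $\stateZ$. Once they are solved, the i.i.d.\ argument applies conditionally on $Z_1$.

\section{Related Literature}\label{sec:lit}

The proof of \eqref{eq:source} in \cite{WWN26} has four parts. A coalescing coupling constructs the steady state. A Lyapunov argument bounds its third moment. Semigroup estimates control the solution of the Ornstein--Uhlenbeck Stein equation. Finally, a generator expansion handles the Markovian noise through two Poisson equations. Haque, Wang, Zhang and Maguluri \cite{HWZM26} also use Stein's method, and obtain finite-time bounds with a logarithm for i.i.d.\ and martingale-difference noise. Zhang and Xie \cite{ZX26} obtain the rate $\sqrt\alpha$ by reducing the recursion in stages to a linear one, for which they prove a Gaussian approximation. They already allow an arbitrary contraction norm and need a quadratic remainder only at the root. They also treat $\W_2$ and multiplicative noise, which we do not.

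The closest work is Seo's \cite{Seo26}, on strongly convex SGD with bounded noise from a uniformly ergodic chain on a general state space. Three ideas used here appear there: start from a Gaussian, let that Gaussian smooth the test function, and pass to the steady state by contraction. Seo starts from the product law $\cN(0,\Sigma_Y)\otimes\pi$ and runs a block of order $1/\alpha$ iterations. This requires moment bounds along the block, a martingale decomposition with summation by parts, a chain of Lindeberg replacements with a second summation by parts, a comparison of Gaussian covariances, and a coalescing coupling. Our corrected starting law and conditional metric make all five of these steps unnecessary, and a single replacement remains. Like \cite{WWN26,Seo26}, we solve two Poisson equations. Ours are for the reversed chain, and they serve only to define the starting law.

The individual tools are classical. Controlling an invariant law by contraction and a one-step error is standard in the perturbation theory of Markov chains \cite{RS18}. Katriel \cite{Kat18} uses a fixed point argument of this kind, in a Fourier metric, for discounted sums of scalar i.i.d.\ variables. Lemma~\ref{lem:swap} is one step of Lindeberg's method \cite{Lin22}, and \eqref{eq:D} is a fibered Wasserstein distance, as in \cite{PP23}. Poisson correctors have a long history in SA \cite{BMP90,KY03}, and Huo, Chen and Xie \cite{HCX23} use the reversed chain to study the mean of the steady state given the Markov state. The identity \eqref{eq:midpoint} is the known fact that the trapezoidal rule preserves the invariant law of an Ornstein--Uhlenbeck process \cite{Sch99}. What we have not found in earlier work is the nearly invariant law of Lemmas~\ref{lem:corrector} and~\ref{lem:defect}.

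\section{Future Work}

Our contraction step uses additivity of the noise, which makes the noise cancel between two copies of the recursion. With multiplicative Markovian noise, contraction may hold only on average over several iterations. It would be interesting to know whether a state-dependent metric gives a one-step proof in that setting.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Fix $\alpha$ as in the theorem, so that $\alpha\le1$ and $\alpha\|J\|\le1$. The normalized iterates $Y_k:=(X_k^{(\alpha)}-x^\star)/\sqrt\alpha$ satisfy
\begin{equation}\label{eq:Y}
Y_{k+1}=H(Y_k)+\sqrt\alpha\,\bigl(\xi(Z_k)+w_k\bigr),\qquad H(y):=y+\sqrt\alpha\,F(x^\star+\sqrt\alpha\,y).
\end{equation}
By \eqref{eq:lip}, $H$ is $(1-c\alpha)$-Lipschitz for $\|\cdot\|_\Lambda$. If $(Y_0,Z_0)$ has law $\mu$, we write $\mu T$ for the law of $(Y_1,Z_1)$. Here, given $(Y_0,Z_0)$, the state $Z_1$ is drawn from $P(Z_0,\cdot)$, and $w_0$ is independent of $(Y_0,Z_0,Z_1)$.

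\subsection{Contraction}

Let $\mathcal M$ be the set of laws on $\R^d\times\stateZ$ whose first coordinate is integrable and whose second coordinate has law $\pi$. For $\mu\in\mathcal M$, let $\mu_z$ be the law of the first coordinate given that the second equals $z$. Define
\begin{equation}\label{eq:D}
D(\mu,\mu'):=\sum_{z\in\stateZ}\pi(z)\,\W_\Lambda(\mu_z,\mu'_z).
\end{equation}
Equivalently, $D(\mu,\mu')$ is the minimum of $\E\|Y_0-Y_0'\|_\Lambda$ over triples $(Y_0,Y_0',Z_0)$ with $(Y_0,Z_0)\sim\mu$ and $(Y_0',Z_0)\sim\mu'$. In particular, the first marginals of $\mu$ and $\mu'$ are within $D(\mu,\mu')/c_\Lambda$ in $\W_1$. The space $(\mathcal M,D)$ is a finite product of complete metric spaces, so it is complete.

\begin{lemma}\label{lem:contraction}
The map $T$ sends $\mathcal M$ into itself, and $D(\mu T,\mu'T)\le(1-c\alpha)D(\mu,\mu')$. The chain $(Y_k,Z_k)$ has a unique stationary law $\mu^\star$, and $\mu^\star\in\mathcal M$.
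\end{lemma}

\begin{proof}
The first claim holds because $H$ is Lipschitz, the noise is integrable, and $\pi P=\pi$. Take an optimal triple $(Y_0,Y_0',Z_0)$ and run \eqref{eq:Y} from $Y_0$ and from $Y_0'$ with the same $(w_k,Z_k)$. The noise cancels, so
\begin{equation}\label{eq:sync}
\|Y_k-Y_k'\|_\Lambda\le(1-c\alpha)^k\|Y_0-Y_0'\|_\Lambda .
\end{equation}
Taking expectations at $k=1$ proves the contraction. Banach's theorem gives a fixed point $\mu^\star\in\mathcal M$.

Any stationary law $\mu'$, integrable or not, has second marginal $\pi$. So it can be coupled with $\mu^\star$ through a common $Z_0$. By \eqref{eq:sync} and dominated convergence, $\mu'$ and $\mu^\star$ give the same integral to every bounded function that is Lipschitz in $y$. Hence $\mu'=\mu^\star$.
\end{proof}

\subsection{Gaussian Smoothing}

\begin{lemma}\label{lem:swap}
Let $G$ be a Gaussian vector with $\Cov(G)\succeq\sigma^2I$, where $\sigma>0$. Let $A$ and $B$ be independent of $G$, with the same mean and the same covariance. Then
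\[
\W_1(G+A,\,G+B)\le\frac{\E\|A\|^3+\E\|B\|^3}{3\sigma^2}.
\]
\end{lemma}

\begin{proof}
Let $h$ be $1$-Lipschitz. The function $\phi(u):=\E h(G+u)$ is smooth. Let $q$ be its Taylor polynomial of degree two at $0$.

For a unit vector $v$, write $G\overset d=G'+\sigma\theta v$, with $G'$ Gaussian and $\theta\sim\cN(0,1)$ independent of $G'$. Then $t\mapsto\phi(tv)$ is the convolution of the $1$-Lipschitz function $\psi(t):=\E h(G'+tv)$ with the density $p$ of $\cN(0,\sigma^2)$. Its third derivative $\psi'*p''$ is bounded by $\int|p''|=\E|\theta^2-1|/\sigma^2\le2/\sigma^2$. Taylor's formula on each line through $0$ therefore gives
\[
|\phi(u)-q(u)|\le\frac{\|u\|^3}{3\sigma^2},\qquad u\in\R^d.
\]
Since $\E q(A)=\E q(B)$, the difference $\E h(G+A)-\E h(G+B)=\E\phi(A)-\E\phi(B)$ obeys the stated bound.
\end{proof}

\subsection{The Corrector}

Given vectors $m(z)$ and matrices $S(z)\succeq0$, we build the following random variables. Conditionally on $(Z_0,Z_1)$, draw independent $\zeta_i\sim\cN(m(Z_i),S(Z_i))$ for $i=0,1$. Draw $w_0$ and $g\sim\cN(0,\Gamma)$ independently of each other and of all these variables. Set
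\[
A:=\zeta_0+\xi(Z_0)+w_0,\qquad B:=\zeta_1+g .
\]

\begin{lemma}\label{lem:corrector}
One can choose $m$ and $S$ so that $A$ and $B$ have the same conditional mean and covariance given $Z_1$, and so that $\|\zeta_0\|_{L^3}$, $\|A\|_{L^3}$ and $\|B\|_{L^3}$ are at most $3N$.
\end{lemma}

\begin{proof}
By \eqref{eq:reverse} and $\E\xi(Z_0)=0$, we have $\|\bar P^j\xi(z)\|\le\delta_j\E\|\xi(Z_0)\|$. So we may define
\[
V:=\sum_{j\ge0}\bar P^j\xi,\qquad m:=\bar PV=V-\xi,\qquad \Phi(z):=\Cov\bigl(V(Z_0)\mid Z_1=z\bigr)\succeq0 .
\]
We have $\Phi=\bar P(VV^\top)-mm^\top$ and $\E_\pi[m\xi^\top]=\sum_{j\ge1}\E[\xi(Z_0)\xi(Z_j)^\top]$. Hence
\begin{equation}\label{eq:piPhi}
\E_\pi\Phi=\E_\pi[VV^\top-mm^\top]=\E_\pi[\xi\xi^\top+m\xi^\top+\xi m^\top]=\Sigma_M .
\end{equation}
Because $\Phi\succeq0$, \eqref{eq:reverse} now gives $-\delta_j\Sigma_M\preceq\bar P^j\Phi-\Sigma_M\preceq\delta_j\Sigma_M$. Therefore
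\[
S:=\tau\Sigma_M+\sum_{j\ge0}(\bar P^j\Phi-\Sigma_M)
\quad\text{satisfies}\quad 0\preceq S\preceq2\tau\Sigma_M\quad\text{and}\quad\bar PS+\Phi=S+\Sigma_M .
\]
Given $(Z_0,Z_1)$, the vector $A$ has mean $V(Z_0)$ and covariance $S(Z_0)+\Sigma$. The laws of total expectation and total covariance give
\[
\E[A\mid Z_1]=m(Z_1),\qquad \Cov(A\mid Z_1)=\bar PS(Z_1)+\Sigma+\Phi(Z_1)=S(Z_1)+\Gamma .
\]
These are the conditional mean and covariance of $B$.

The three $L^3$ norms are finite and do not depend on $\alpha$. It remains only to bound them explicitly. Put $n:=\tau\E\|\xi(Z_0)\|$. Then $\|V\|,\|m\|\le n$ pointwise, and by \eqref{eq:piPhi},
\[
\Tr S\le2\tau\Tr\Sigma_M=2\tau\,\E_\pi\langle\xi,V+m\rangle\le4n^2 .
\]
So, given $(Z_0,Z_1)$, the vectors $\zeta_0$ and $A-w_0$ are Gaussian with second moment at most $5n^2$. The vector $B$ is conditionally Gaussian with second moment $\E[\|A\|^2\mid Z_1]\le5n^2+\Tr\Sigma\le5N^2$. Every Gaussian vector $X$, centered or not, satisfies $\|X\|_{L^3}\le\|X\|_{L^4}\le3^{1/4}\|X\|_{L^2}$, and $3^{1/4}\sqrt5<3$. Thus $\|\zeta_0\|_{L^3}\le3n$, $\|A\|_{L^3}\le3n+\|w_0\|_{L^3}$ and $\|B\|_{L^3}\le3N$.
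\end{proof}

\subsection{One Iteration}

Let $G\sim\cN(0,\Sigma_Y)$ be independent of the variables of Lemma~\ref{lem:corrector}, and define
\[
G_\pm:=\bigl(I\pm\tfrac\alpha2J\bigr)G,\qquad \hat Y:=G_-+\sqrt\alpha\,\zeta_0,\qquad \nu:=\Law(\hat Y,Z_0)\in\mathcal M .
\]
Since $\alpha\|J\|\le1$ and $\alpha\le1$,
\begin{equation}\label{eq:close}
\|\hat Y-G\|_{L^2}\le\tfrac\alpha2\|J\|s+3N\sqrt\alpha\le b\sqrt\alpha,\qquad \|\hat Y\|_{L^2}\le s+b .
\end{equation}

\begin{lemma}\label{lem:defect}
$D(\nu T,\nu)\le C_\Lambda K\alpha^{3/2}$.
\end{lemma}

\begin{proof}
Given $Z_0$, the vector $\hat Y$ is independent of $Z_1$. So we may use $(w_0,Z_1)$ to run one step of \eqref{eq:Y} from $(\hat Y,Z_0)$. As $G_-+\alpha JG=G_+$, the result is
\begin{equation}\label{eq:nuT}
\nu T=\Law\bigl(G_++\sqrt\alpha\,A+R,\;Z_1\bigr),
\end{equation}
where
\[
R:=\bigl[\sqrt\alpha\,F(x^\star+\sqrt\alpha\,\hat Y)-\alpha J\hat Y\bigr]+\alpha J(\hat Y-G).
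\]
Assumption~\ref{ass:drift} and \eqref{eq:close} give $\E\|R\|\le\bigl(L(s+b)^2+\|J\|b\bigr)\alpha^{3/2}$.

By \eqref{eq:lyap}, $\Cov(G_-)-\Cov(G_+)=-\alpha(J\Sigma_Y+\Sigma_YJ^\top)=\alpha\Gamma$. That is,
\begin{equation}\label{eq:midpoint}
G_++\sqrt\alpha\,g\overset d=G_- .
\end{equation}
The pair $(\zeta_1,Z_1)$ is independent of $(G,g)$ and has the law of $(\zeta_0,Z_0)$. Hence
\begin{equation}\label{eq:nu}
\nu=\Law\bigl(G_++\sqrt\alpha\,B,\;Z_1\bigr).
\end{equation}

We now compare \eqref{eq:nuT} with \eqref{eq:nu}. Removing $R$ costs at most $C_\Lambda\E\|R\|$ in $D$. The vector $G_+$ is independent of $(A,B,Z_1)$, and $\Cov(G_+)\succeq\frac\lambda4I$ because $\|\frac\alpha2J\|\le\frac12$. By Lemma~\ref{lem:corrector}, we can apply Lemma~\ref{lem:swap} to $G_+$, $\sqrt\alpha A$ and $\sqrt\alpha B$ conditionally on $Z_1=z$. Averaging over $z\sim\pi$ gives
\[
D(\nu T,\nu)\le C_\Lambda\Bigl(\E\|R\|+\frac{4\alpha^{3/2}}{3\lambda}\bigl(\E\|A\|^3+\E\|B\|^3\bigr)\Bigr)\le C_\Lambda K\alpha^{3/2}.\qedhere
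\]
\end{proof}

\subsection{Conclusion of the Proof}

By Lemmas~\ref{lem:contraction} and~\ref{lem:defect}, every $\mu\in\mathcal M$ satisfies
\begin{equation}\label{eq:key}
D(\mu T,\nu)\le D(\mu T,\nu T)+D(\nu T,\nu)\le(1-c\alpha)D(\mu,\nu)+C_\Lambda K\alpha^{3/2}.
\end{equation}
Taking $\mu=\mu^\star=\mu^\star T$ gives $D(\mu^\star,\nu)\le C_\Lambda K\sqrt\alpha/c$. With \eqref{eq:close}, we obtain
\[
\W_1(Y^{(\alpha)},Y)\le\frac{D(\mu^\star,\nu)}{c_\Lambda}+\E\|\hat Y-G\|\le\Bigl(\frac{\kappa K}{c}+b\Bigr)\sqrt\alpha,
\]
which is \eqref{eq:main}.

For \eqref{eq:finite}, let $\mu$ be the law of $(y_0,Z_0)$, where $y_0=(x_0-x^\star)/\sqrt\alpha$. Then $D(\mu,\nu)\le C_\Lambda(\|y_0\|+s+b)$ by \eqref{eq:close}. Iterating \eqref{eq:key} gives $D(\mu T^k,\nu)\le(1-c\alpha)^kD(\mu,\nu)+C_\Lambda K\sqrt\alpha/c$, and the same triangle inequality finishes the proof.\qed

\end{document}
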